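# Finding All Markov Boundaries Is Linear or Finding One Is Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

A response variable can have many Markov boundaries. Existing complete algorithms search for them one at a time, while existing fast algorithms assume that they form a Cartesian product of equivalent variables. This paper shows that a product structure is forced whenever a single boundary is easy to find. Consider any class of discrete distributions with bounded alphabets, bounded boundary size and a fixed signal gap, closed under removing variables as long as a boundary remains. Either finding one Markov boundary among $n$ predictors takes $\Omega(n^2)$ tests, or all Markov boundaries can be found with $O(n)$ tests of the same order and a quarter of the tolerance. In the second case the boundaries form a union of boundedly many Cartesian products. Neither faithfulness, intersection nor composition is assumed. The dichotomy extends to unrestricted statistical queries, and a version without a signal gap applies to nearly optimal variable sets. Under local composition of strength $\eta$, the worst-case number of non-interchangeable predictors is $\exp(\eta^{-\Theta(1)})$ for a fixed alphabet.

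**Keywords:** Markov boundary discovery, variable selection, information equivalence, Rashomon effect, statistical queries

## 1. Introduction

Variable selection asks for a minimal set of predictors that carries all available information about a response $T$. Such a set is a Markov boundary. It is unique under the intersection property (Pearl, 1988). Without that property, $n$ predictors can contain on the order of $n^k$ boundaries of size $k$. Reporting only one may hide a cause of $T$ or a cheaper set of measurements.

Statnikov et al. (2013) gave two algorithms for recovering all boundaries. TIE\* reruns a single-boundary algorithm after removing chosen variables. It is general, but needs at least one run per boundary. iTIE\* needs a single run and returns a Cartesian product, but its guarantee assumes that all information equivalences come from equivalences between individual variables. This leaves two questions. What does the family of Markov boundaries look like when that assumption is dropped? And must finding all of them cost more than finding one?

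This paper answers both questions in the setting in which TIE\* is meant to operate, namely that one boundary can be found quickly even after variables are removed. For discrete distributions with bounded alphabets, bounded boundaries and a signal gap, the result is:

> If any algorithm finds one Markov boundary with $o(n^2)$ statistical queries of fixed tolerance, then a specific algorithm, REP\*, finds all of them with $O(n)$ tests.

There are three consequences.

First, multiplicity has a rigid form. The predictors fall into a bounded number of classes of interchangeable variables. Equivalences between sets of variables can occur, but only boundedly many boundaries are different up to exchanges within classes.

Second, the number of boundaries does not affect the cost. With $O(\log n)$ observations and $O(n\log n)$ time, one can count the boundaries, sample one uniformly, compute their union, or find the cheapest.

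Third, there are no intermediate complexities. No such class has complexity $n^{3/2}$, for one boundary or for all of them.

Section 2 gives definitions and Section 3 discusses earlier work. Section 4 presents REP\* and states the theorems. Section 5 discusses their scope. Proofs are in Appendix A.

## 2. Background and Theory

This section defines the distributions, the structure to be found, the access to data, and the obstruction to fast discovery.

### 2.1 Notation and Key Definitions

Let $\mathbf V$ be a set of $n$ predictors, not including $T$, and let $\mathbb P$ be the joint distribution. Every variable takes values in $\{1,\dots,q\}$, with $q\ge2$. Bold letters denote sets of variables. Two distributions are *$\varepsilon$-close* if their total variation distance is at most $\varepsilon$.

Write $\pi_{\mathbf S}$ for the random probability vector $\mathbb P(T=\cdot\mid\mathbf S)$, and put $\pi=\pi_{\mathbf V}$.

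**Definition 1 (Markov blanket and boundary).** A set $\mathbf S$ is a *blanket* if $T\perp(\mathbf V\setminus\mathbf S)\mid\mathbf S$, that is, if $\pi_{\mathbf S}=\pi$ almost surely. A *boundary* is a minimal blanket.

Let $e_T$ be the indicator vector of the value of $T$. The *Brier risk* and *excess risk* of $\mathbf S$ are
$$B(\mathbf S)=\tfrac12E\|e_T-\pi_{\mathbf S}\|^2\in[0,\tfrac12],\qquad r(\mathbf S)=B(\mathbf S)-B(\mathbf V).$$
For every function $f$ of the predictors with values in the probability simplex,
$$\tfrac12E\|e_T-f\|^2-B(\mathbf V)=\tfrac12E\|\pi-f\|^2. \tag{1}$$
Both losses in (1) lie in $[0,1]$. The minimum of (1) over functions of $\mathbf S$ is $r(\mathbf S)$, which vanishes exactly on blankets. For a fixed size bound $k\ge1$, the *Rashomon set* at level $\alpha$ is
$$\mathcal R_\alpha=\{\mathbf S:|\mathbf S|\le k,\ r(\mathbf S)\le\alpha\}.$$

**Definition 2 (Regularity).** For $\gamma\in(0,1]$, a distribution is *$(q,k,\gamma)$-regular* if every boundary has at most $k$ members, and every non-blanket with at most $k$ members has excess risk at least $\gamma$.

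Regularity allows arbitrarily weak dependences and arbitrary relations among the predictors.

**Definition 3 (Hereditary class).** A class of distributions is *hereditary* if it is closed under relabeling predictors and under passing to the marginal of $(T,\mathbf W)$ for any blanket $\mathbf W$.

These marginals are the embedded distributions of Statnikov et al. (2013) that retain a boundary. Their boundaries are the original boundaries contained in $\mathbf W$. Theorems 11 and 12 of that paper establish admissibility of IAMB and Semi-Interleaved HITON-PC by showing that their assumptions pass to such marginals.

### 2.2 Interchangeable Variables

**Definition 4 (Interchangeability and width).** Predictors $X$ and $X'$ are *interchangeable* if, for every $\mathbf S\subseteq\mathbf V$, the set $\mathbf S\cup\{X\}$ is a blanket exactly when $\mathbf S\cup\{X'\}$ is. The *width* of $\mathbb P$ is the number of classes of this equivalence relation.

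Suppose $\mathbf V$ is partitioned into $K$ cells of interchangeable predictors. Replacing variables one at a time shows that being a blanket depends only on which cells a set meets. The boundaries are therefore obtained by taking a minimal sufficient collection of cells and choosing one variable from each. If boundaries have at most $k$ members, they form a disjoint union of at most $(K+1)^k$ Cartesian products.

**Example 1.** In Figure 8 of Statnikov et al. (2013), the boundaries form the two products $\{A,C\}\times\{B\}\times\{F\}$ and $\{A,C\}\times\{D\}\times\{E\}\times\{F\}$.

**Example 2.** Let $T$ be a fair bit. Let $X_1,\dots,X_{n/2}$ be Bernoulli$(1/4)$ bits, independent of each other and of $T$, and put $Z_i=X_i\oplus T$. The boundaries are the pairs $\{X_i,Z_i\}$. This distribution is regular with constants independent of $n$, yet its width is $n$. Regularity alone thus gives no product structure.

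### 2.3 Tests and Statistical Queries

**Definition 5 (Test).** A *test of order $\ell$ and tolerance $\tau$* names at most $\ell$ predictors. It returns a probability table that is $\tau$-close to their joint distribution with $T$.

Conditional independence statistics and association measures for discrete data are computed from such tables.

**Definition 6 (Statistical query; Kearns, 1998).** A *statistical query of tolerance $\sigma$* names any function $\phi(T,\mathbf V)\in[0,1]$. It returns a number within $\sigma$ of $E\phi$.

Algorithms may be adaptive and randomized. They must succeed with probability at least $2/3$, however the answers are chosen within tolerance. The cost on a class is the worst-case number of tests or queries over members with at most $n$ predictors.

### 2.4 Haystacks

The following configuration will turn out to be the only obstruction to linear-cost discovery.

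**Definition 7 (Haystack).** An *$(m,\ell,\tau)$-haystack at level $\alpha$* consists of disjoint sets $\mathbf C,\mathbf G_1,\dots,\mathbf G_d$ with union $\mathbf W$, where $d\ge1$ and $|\mathbf G_j|=m$. Each $\mathbf G_j$ has one *needle* $Y_j$, and its other members are *decoys*. There must be a distribution $\mathbb Q$ of $(T,\mathbf W)$ such that:

- **(H1)** $\mathbf C\cup\{Y_1,\dots,Y_d\}\in\mathcal R_\alpha$, and every member of $\mathcal R_{2\alpha}$ inside $\mathbf W$ contains a needle.
- **(H2)** $\mathbb Q$ is invariant under permutations of the variables within each $\mathbf G_j$.
- **(H3)** If $\mathbf A\subseteq\mathbf W$ has at most $\ell$ members and at most one needle, then the tables of $(T,\mathbf A)$ under $\mathbb P$ and $\mathbb Q$ are $\tau$-close.

By (H1), $|\mathbf W|\le km$. Deleting equally many decoys from each $\mathbf G_j$, decreasing $\ell$, or increasing $\tau$ gives another haystack.

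In Example 2, the sets $\{X_1,\dots,X_m\}$ and $\{Z_m,\dots,Z_{2m-1}\}$ form a haystack at level $0$, with needles $X_m$ and $Z_m$.

## 3. Prior Algorithms and Related Results

Table 1 compares the main approaches to multiple boundaries.

| Method | Finds all boundaries | Search |
|---|---|---|
| KIAMB (Peña et al., 2007) | not after a fixed number of runs | one run per output |
| TIE\* (Statnikov et al., 2013) | with admissible components | at least one run per boundary |
| TMFBS (Borboudakis and Tsamardinos, 2021) | under local composition, with exact tests | backtracking over solutions |
| iTIE\* (Statnikov et al., 2013) | if HITON-PC is admissible and equivalences are between individual variables | one run |
| SES (Lagani et al., 2017) | heuristically | one run |
| REP\* (this paper) | on regular hereditary classes where one boundary has subquadratic cost | $O(n)$ tests in total |

*Table 1: Algorithms for multiple Markov boundaries.*

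Wang and Wang (2020) test whether the boundary is unique. Lee et al. (2026) find one blanket in the presence of parity-like interactions by searching over tuples.

The closest complexity result is that of Joshi et al. (2024). For a fixed response mechanism and *independent* predictors, they show that recovering the relevant variables takes $\Theta(n^j)$ statistical queries at small constant tolerance, for an integer "leap exponent" $j$. In that setting the boundary is unique, and independence supplies the decoys for the lower bound. Here the predictors are arbitrarily dependent, the decoys must be found inside the given distribution, and the upper bound concerns all boundaries.

Several tools in the proofs are borrowed. Lemma 1 is a finite form of the exchangeable subsequence principle (Aldous, 1977; see also Trotter and Winkler, 1998). Theorem 2(b) uses conditioning to remove correlations (Raghavendra and Tan, 2012) and the orthogonality method for statistical queries (Blum et al., 1994). Theorem 5 uses agreement sets from database theory (Beeri et al., 1984), a sampling argument for packing numbers (Dudley, 1978), and the entropy argument behind online learning of quantum states (Aaronson et al., 2018).

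## 4. REP\*: Discovery of All Markov Boundaries from Representatives

This section describes the algorithm, shows that it can fail only because of a haystack, and derives the dichotomy.

### 4.1 Pseudo-Code and Trace

Forward selection keeps the most predictive variable in each round. REP\* keeps one representative of every kind of variable that it can currently distinguish.

> **Algorithm REP\***
>
> **Inputs:** $q,k,\gamma,\ell,\tau$ and a number of rounds $R$. All tests have tolerance $\tau/4$.
>
> 1. Start with an empty *panel* $\mathbf U$.
> 2. Repeat $R$ times:
>    - (a) For each $X\notin\mathbf U$ and each $\mathbf A\subseteq\mathbf U$ with $|\mathbf A|<\ell$, test $(T,\mathbf A,X)$. Round each entry down to a multiple of $\tau/(2q^{\ell+1})$.
>    - (b) Group the predictors outside $\mathbf U$ whose rounded tables coincide for every $\mathbf A$.
>    - (c) Add one representative of each group to $\mathbf U$.
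> 3. Form *cells*. Each panel member is a cell by itself. Two other predictors share a cell if they were grouped together in every round.
> 4. Pick one predictor from each cell. Test every set of at most $k$ picks. Accept the sets whose estimated Brier risk is within $\gamma/2$ of the smallest estimate.
> 5. For each minimal accepted set, output the Cartesian product of its cells.

For a trace, let $T$ be the conjunction of independent fair bits $X$ and $Z$. Let $\mathbf V$ contain many copies of each and many independent noise bits, and suppose the answers are exact. In the first round all copies form one group and the noise bits form another. Say a copy of $X$ joins the panel. In the second round, tables that include this copy separate the copies of $X$ from those of $Z$. Steps 4 and 5 then return every pair of a copy of $X$ and a copy of $Z$, although almost none of these pairs has been tested.

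The number of groups in a round is bounded in terms of $q,\ell,\tau$ and $|\mathbf U|$. By induction, the panel size and the number of cells are bounded independently of $n$. Hence REP\* makes $O(n)$ tests.

### 4.2 Analysis of Correctness

Fix $q,k,\gamma$ and put
$$\ell_0=\lceil 4kq/\gamma\rceil+1,\qquad \tau_0=\frac{\gamma}{4k},\qquad \alpha_0=\frac{\gamma}{8\ell_0^{\,k}}.$$

**Theorem 1.** *Let $\ell\ge\ell_0$, $0<\tau\le\tau_0$ and $m\ge2$. There is $R=R(q,k,\gamma,\tau,m)$ with the following property. Let $0\le\alpha\le\alpha_0$, and run REP\* on any distribution that has no $(m,\ell,\tau)$-haystack at level $\alpha$.*

*(a) If each member of a set in $\mathcal R_\alpha$ is replaced by any predictor from its cell, the resulting set has excess risk less than $\gamma$.*

*(b) If $\alpha=0$ and the distribution is $(q,k,\gamma)$-regular, then each cell consists of interchangeable predictors, and REP\* outputs exactly the Markov boundaries.*

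Conversely, a haystack makes even one good set hard to find.

**Theorem 2.** *Let $m\ge3k$. Consider the task of finding a member of $\mathcal R_{2\alpha}$ within a given set of predictors, under every labeling of that set and with no access to other predictors.*

*(a) On an $(m,\ell,\tau)$-haystack at level $\alpha$, the task requires at least $2m^2/(3\ell^2)$ tests of order $\ell$ and tolerance $\tau$.*

*(b) For $\sigma\in(0,1)$ there are $c=c(q,k,\sigma)>0$ and $m',\ell',\tau'$, depending only on $q,k,\sigma,m$, such that the following holds. Every $(m',\ell',\tau')$-haystack at level $\alpha$ contains a set of at most $km$ predictors, including $\mathbf C$ and the needles, on which the task requires at least $cm^2$ statistical queries of tolerance $\sigma$.*

Theorems 1(a) and 2 do not assume regularity. They therefore also cover the approximate multiplicity described by Breiman (2001), which can occur when the exact boundary is unique. Specifically, take parameters as in Theorem 1 with $m\ge3k$. Suppose some algorithm beats the bound of Theorem 2(a) on every set of at most $km$ predictors that contains a member of $\mathcal R_\alpha$. Then $\mathcal R_\alpha$ is covered by boundedly many products of cells, each lying entirely in $\mathcal R_\gamma$.

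### 4.3 Complexity Analysis

The next two theorems are the main results.

**Theorem 3 (Dichotomy).** *Let $\mathcal P$ be a hereditary class of $(q,k,\gamma)$-regular distributions. Let $\ell\ge\ell_0$ and $0<\tau\le\tau_0$. At least one of the following holds.*

*(A) There are constants $K,R$ such that every member of $\mathcal P$ has width at most $K$, and REP\* outputs all its Markov boundaries using at most $Kn$ tests of order $\ell$ and tolerance $\tau/4$.*

*(B) For every $n\ge3k^2$, finding one Markov boundary on $\mathcal P$ requires at least $2\lfloor n/k\rfloor^2/(3\ell^2)$ tests of order $\ell$ and tolerance $\tau$.*

The exponent in (B) cannot be raised, since testing all pairs suffices when $k=2$.

**Theorem 4 (One versus all).** *For a hereditary class $\mathcal P$ of $(q,k,\gamma)$-regular distributions, the following are equivalent.*

*(i) One Markov boundary can be found with $o(n^2)$ statistical queries of some fixed tolerance.*

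*(ii) One Markov boundary can be found with $o(n^2)$ tests of some fixed order and tolerance.*

*(iii) With some fixed parameters, REP\* finds all Markov boundaries, using $O(n)$ tests.*

*If they hold, then $\mathcal P$ has bounded width. Moreover, all boundaries can be output in product form, with probability at least $1-1/n$, from $O(\log n)$ independent observations in time $O(n\log n)$.*

In particular, consider a regular hereditary class on which IAMB or HITON-PC is correct and meets its usual linear bound with tests of fixed order and tolerance. On such a class the multiplicity necessarily has product form, and the repeated runs of TIE\* can be avoided.

Heredity is needed. Adding a copy of $T$ to Example 2 makes one boundary easy to find while the width stays unbounded. Bounded width alone does not imply (i). The parity of two among $n$ independent fair bits has width three and contains haystacks of size $\lfloor n/2\rfloor$.

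### 4.4 Sharper Bounds for Special Distributions

The constants above come from Ramsey's theorem and are very large. They become singly exponential under a quantitative form of the assumption used for IAMB.

**Definition 8 ($\eta$-composition).** Let $0<\eta\le1/2$. A distribution has *$\eta$-composition* if, for every non-blanket $\mathbf S$, every boundary contains a predictor $X$ with $B(\mathbf S)-B(\mathbf S\cup\{X\})\ge\eta$.

The local composition property of Statnikov et al. (2013) implies $\eta$-composition for some $\eta>0$. Indeed, if each member of a boundary is independent of $T$ given $\mathbf S$, then so is the whole boundary, and $\mathbf S$ is a blanket by their Lemma 2. Adding copies of predictors or independent noise variables preserves $\eta$.

**Theorem 5.** *Every distribution with $\eta$-composition has width at most $K=\exp((q/\eta)^{O(1)})$. With probability at least $1-2/n$, all its Markov boundaries can be output in product form from $K\log n$ observations in time $Kn^{1+o(1)}$.*

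*Conversely, for every integer $a\ge1$ there is a distribution of binary variables with $\frac1{8a}$-composition and width $2^a$.*

## 5. Discussion

This section explains the mechanism behind the results and states their limits.

### 5.1 Main Findings

Below quadratic cost, finding one boundary and finding all boundaries are equivalent problems on regular hereditary classes. The Cartesian products used by iTIE\* and SES are therefore the right representation, provided a bounded union of them is allowed.

The reason is that an error of REP\* produces a hard instance for every algorithm. Suppose REP\* cannot tell a boundary from a non-blanket. The representatives it selects then imitate both sets. Because they imitate the non-blanket, they cannot replace the boundary. Because they imitate the boundary, its members can be recognized among them only by examining two at once.

### 5.2 Limitations and Open Problems

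The results are theoretical, and no experiments are reported. The number of rounds depends on the class, and the general constants are too large for direct use. Theorem 5 shows that exponential dependence of the width on signal strength is unavoidable. The best constants in Theorem 3 remain open.

The lower bounds concern algorithms that tolerate arbitrary small errors in their statistics. They do not cover algorithms that inspect individual observations. In Example 2, for instance, sorting data columns reveals the pairs.

The proofs use bounded alphabets and bounded boundary size. Finding the right analogue for continuous predictors is a natural next problem.

## Appendix A. Proofs of Theorems and Lemmas

**Lemma 1.** *For integers $a,m\ge2$ and $\zeta>0$ there is $N$ with the following property. If $\Theta,\xi_1,\dots,\xi_N$ take values in a set of size $a$, then for some $t_1<\dots<t_m$ the law of $(\Theta,\xi_{t_1},\dots,\xi_{t_m})$ is $\zeta$-close to a law invariant under permutations of the last $m$ coordinates.*

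**Proof.** Choose $\varepsilon>0$ with $\varepsilon+m\sqrt{a\varepsilon}\le\zeta$, and put $h=\lceil1/\varepsilon\rceil$. Color each increasing $m$-tuple of indices by its joint law with $\Theta$, using finitely many classes of diameter at most $\varepsilon$. Color each pair $s<t$ by an interval of length $\varepsilon$, from a fixed finite partition of $[0,1]$, that contains $P(\xi_s=\xi_t)$. For large $N$, Ramsey's theorem gives $mh$ indices homogeneous for both colorings.

Split these indices into $m$ consecutive blocks of size $h$. Let $p_i$ be the random empirical distribution of the variables in block $i$. Homogeneity for pairs gives
$$E\|p_i-p_1\|^2\le2\varepsilon+2/h\le4\varepsilon.$$
So the expected total variation distance between $p_i$ and $p_1$ is at most $\sqrt{a\varepsilon}$.

Choose one index from each block. The resulting law is $\varepsilon$-close to the average over all such choices. This average is obtained by drawing $(\Theta,p_1,\dots,p_m)$ and then drawing the coordinates independently from $p_1,\dots,p_m$. Replacing each $p_i$ by $p_1$ changes the law by at most $m\sqrt{a\varepsilon}$ and makes it invariant. ∎

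**Proof of Theorem 1.** Since decoys can be deleted, assume $m>k\ell_0$. Put $\zeta=\min(\tau/4,\alpha_0)$. Take $N$ from Lemma 1 for alphabet size $q^{k+1}$, subsequence length $km$ and accuracy $\zeta$. Set $R=(k+1)N+k$.

Two answers with the same rounding are $\tau/4$-close. Hence predictors in the same group have *true* tables that are $3\tau/4$-close, for every set $\mathbf A$ used in that round.

(a) Suppose $\mathbf M\in\mathcal R_\alpha$, each $Y\in\mathbf M$ is replaced by some $Y'$ in its cell, and the resulting set $\mathbf M'$ has $r(\mathbf M')\ge\gamma$. We construct a haystack, which is a contradiction.

*Step 1: the needles.* At most $k$ rounds add a member of $\mathbf M$ to the panel. So there are $N$ consecutive rounds that add none. Let $\mathbf C$ be the members of $\mathbf M$ already in the panel when these rounds begin, and let $Y_1,\dots,Y_d$ be the others.

Panel members are singleton cells, so $\mathbf C\subseteq\mathbf M'$. Since $\mathbf M'\ne\mathbf M$, we have $d\ge1$. In each round $t$ among these $N$, the predictors $Y_j$ and $Y_j'$ lie in one group. Let $Z_{t,j}\notin\mathbf M$ be its representative.

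*Step 2: the decoys.* Apply Lemma 1 to $\Theta=(T,\mathbf C)$ and $\xi_t=(Z_{t,1},\dots,Z_{t,d})$, and keep $dm$ of the selected rounds. Distribute the first $d(m-1)$ among the indices $j$, giving $m-1$ rounds to each. A round $t$ given to $j$ supplies the decoy $Z_{t,j}$ of $\mathbf G_j$. Give one of the last $d$ rounds to each $j$, and call the corresponding representative $Z_j^*$.

These variables are distinct, because they enter the panel in different rounds. Their joint law with $(T,\mathbf C)$ is $\zeta$-close to a law invariant under permutations of the variables assigned to the same $j$. Call this law $\mathbb Q$, and let $Y_j$ occupy the coordinate of $Z_j^*$. Then (H2) holds.

Let $\mathbf D$ consist of $\mathbf C$ and all decoys. The laws of $(T,\mathbf D)$ under $\mathbb P$ and $\mathbb Q$ are $\zeta$-close. All of $\mathbf D$ is in the panel when $Z_j^*$ is chosen. Since $3\tau/4+\zeta\le\tau$, it follows that:

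> (∗) For $\mathbf A\subseteq\mathbf D$ with $|\mathbf A|<\ell$, the true tables of $(T,\mathbf A,Y_j)$ and of $(T,\mathbf A,Y_j')$ are both $\tau$-close to the $\mathbb Q$-table of $(T,\mathbf A,Y_j)$.

Thus (H3) holds.

*Step 3: the decoys do not suffice.* To prove (H1), suppose that some $\mathbf S\subseteq\mathbf D$ lies in $\mathcal R_{2\alpha}$. Regard $\mathbf S$ as a tuple and write $\pi_{\mathbf S}=f(\mathbf S)$, with $f$ taking arbitrary simplex values on null configurations.

For each decoy $Z\in\mathbf S\cap\mathbf G_j$, reserve a set $\mathbf E_Z$ of $\ell_0-1$ decoys of $\mathbf G_j$. These sets can be chosen disjoint because $m>k\ell_0$. A *variant* of $\mathbf S$ replaces each of its decoys $Z$ by a member of $\mathbf E_Z$. There are at most $\ell_0^k$ variants.

By (H2), the table of $(T,\tilde{\mathbf S})$ is $2\zeta$-close to that of $(T,\mathbf S)$ for every variant $\tilde{\mathbf S}$. By (1),
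$$\tfrac12E\|\pi-f(\tilde{\mathbf S})\|^2\le2\alpha+2\zeta. \tag{2}$$

Among any $\ell_0$ variables, at most $q$ can take a value that none of the others takes. By (H2), the $\mathbb Q$-probability that $Y_j$ differs from every member of $\mathbf E_Z$ is therefore at most $q/\ell_0$. By (∗), the true probability that $Y_j'$ differs from every member of $\mathbf E_Z$ is at most $q/\ell_0+\tau$.

Let $\mathbf S'$ be the tuple obtained from $\mathbf S$ by replacing each decoy from $\mathbf G_j$ with $Y_j'$. It is a function of $\mathbf M'$. Outside an event of probability at most $k(q/\ell_0+\tau)$, its value equals the value of some variant. In that case the loss $\frac12\|\pi-f(\mathbf S')\|^2$ is at most the sum of the losses of all variants. By (2),
$$r(\mathbf M')\le\tfrac12E\|\pi-f(\mathbf S')\|^2\le\frac{kq}{\ell_0}+k\tau+2\ell_0^k\alpha+2\ell_0^k\zeta<\gamma,$$
since each term is at most $\gamma/4$ and the first is strictly smaller. This contradicts $r(\mathbf M')\ge\gamma$. So (H1) holds and the haystack exists, which proves (a).

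(b) Let $X,X'$ share a cell, and let $\mathbf S\cup\{X\}$ be a blanket. It contains a boundary $\mathbf M\in\mathcal R_0$. Replace $X$ by $X'$ in $\mathbf M$, if it occurs. By (a) and regularity the result is a blanket, and it lies in $\mathbf S\cup\{X'\}$. So $X$ and $X'$ are interchangeable.

In particular, some set of at most $k$ picks is a blanket. Brier risk is a minimum of expected losses in $[0,1]$, so its estimates in step 4 are accurate to $\tau/4\le\gamma/16$. By regularity, step 4 accepts exactly the blankets among the tested sets. By Section 2.2, step 5 outputs exactly the boundaries. ∎

**Proof of Theorem 2.** (a) Permute the labels uniformly and independently within each $\mathbf G_j$. Answer a test with its $\mathbb Q$-table whenever it contains at most one needle, and truthfully otherwise. These answers are valid by (H3).

Suppose the algorithm makes at most $t$ tests, and fix its random choices. Consider the *reference run*, in which all answers come from $\mathbb Q$ and at most $t$ tests are allowed. By (H2), this run does not depend on the permutations.

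Each of its tests contains two needles with probability at most $\binom\ell2/m^2$. If none does, the actual run equals the reference run. An output of the reference run with at most $k$ labels contains a needle with probability at most $k/m$. By (H1), any output that is larger or has no needle is wrong. Averaging over the random choices gives
$$\frac23\le\frac{t\ell^2}{2m^2}+\frac km,$$
and (a) follows from $k/m\le1/3$.

(b) Put
$$\varepsilon=\frac{\sigma}{9km},\quad b=\Big\lceil\frac{k\ln q}{2\varepsilon^2}\Big\rceil,\quad m'=b(m-1)+1,\quad \ell'=km',\quad \tau'=\varepsilon.$$

*Step 1: conditional independence.* Split the decoys into batches $\mathbf D_1,\dots,\mathbf D_b$, each with $m-1$ decoys from every $\mathbf G_j$. Let $\mathbf Y$ be the tuple of needles. Its entropy is at most $k\ln q$. By the chain rule for mutual information, some $g$ satisfies
$$I(\mathbf Y;\mathbf D_g\mid\Lambda)\le2\varepsilon^2,\qquad\text{where }\Lambda=(T,\mathbf C,\mathbf D_1,\dots,\mathbf D_{g-1}).$$
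By Pinsker's inequality, the law of $(\Lambda,\mathbf D_g,\mathbf Y)$ is $\varepsilon$-close to the law that makes $\mathbf D_g$ and $\mathbf Y$ independent given $\Lambda$.

Let $p_j(\cdot\mid\Lambda)$ be the conditional law of $Y_j$, and list $\mathbf D_g$ as $Z_1,\dots,Z_w$. If $Z_i\in\mathbf G_j$, then (H2) and (H3) show that $(\Lambda,Z_{<i},Z_i)$ and $(\Lambda,Z_{<i},Y_j)$ have $2\varepsilon$-close laws. The latter law is $\varepsilon$-close to the one whose last coordinate is drawn afresh from $p_j(\cdot\mid\Lambda)$.

By induction on $i$, the law of $(\Lambda,\mathbf D_g,\mathbf Y)$ is within $(3w+1)\varepsilon\le\sigma/3$ of the following law $\mathbb P^*$. The pair $(\Lambda,\mathbf Y)$ has its true law, and given this pair the decoys are drawn independently from their laws $p_j(\cdot\mid\Lambda)$.

The hard set is $\mathbf C\cup\mathbf D_g\cup\mathbf Y$, with labels permuted as in (a). Let $\mathbb Q^*$ be the law in which the needles are also drawn independently given $\Lambda$. It does not depend on the labeling.

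*Step 2: few labelings affect a query.* The density of $\mathbb P^*$ with respect to $\mathbb Q^*$ is
$$L=\frac{\mathbb P(\mathbf Y=\mathbf y\mid\Lambda)}{\prod_jp_j(y_j\mid\Lambda)}.$$
Put $\beta=\sigma/(6k^2q)$. Let $L'$ equal $L$ where every $p_j(y_j\mid\Lambda)\ge\beta$, and zero elsewhere. With norms taken under $\mathbb Q^*$,
$$\|L-L'\|_1\le kq\beta,\qquad\|L'\|_2^2\le\beta^{-k}.$$

Conditionally on $\Lambda$, take the orthogonal Hoeffding decomposition $L'=\sum_{J\subseteq\{1,\dots,d\}}L'_J$. The term $L'_J$ depends only on $\Lambda$ and $(y_j)_{j\in J}$, and has mean zero in each of these $y_j$. The projection onto the terms with $|J|\le1$ is
$$\Pi F=\sum_jE[F\mid\Lambda,y_j]-(d-1)E[F\mid\Lambda].$$
The two laws have the same single-needle marginals given $\Lambda$, so $\Pi L=1$. Hence
$$\Big\|L-1-\sum_{|J|\ge2}L'_J\Big\|_1=\|(\mathrm{Id}-\Pi)(L-L')\|_1\le2k^2q\beta=\sigma/3.$$

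Fix a query $\phi$ and a set $J$ with $|J|\ge2$. The $m^{|J|}$ possible positions of the needles indexed by $J$ give $m^{|J|}$ versions of $L'_J$. Any two are orthogonal, since one has mean zero in a variable on which the other does not depend. By Bessel's inequality, at most $9\cdot4^k\beta^{-k}\sigma^{-2}$ of them have inner product with $\phi$ exceeding $\sigma/(3\cdot2^k)$ in absolute value.

Summing over $J$ and adding the three errors of $\sigma/3$, the answer $E_{\mathbb Q^*}\phi$ is valid except with probability at most $9\cdot8^k\beta^{-k}\sigma^{-2}/m^2$ over the labeling. Give this answer whenever it is valid. The reference-run argument of (a) proves the claim with $c=\sigma^2(\beta/8)^k/27$. ∎

**Proof of Theorem 3.** Suppose that, for some $m$, no member of $\mathcal P$ has an $(m,\ell,\tau)$-haystack at level $0$. Then Theorem 1(b) and the bounds of Section 4.1 give (A).

Otherwise some member has such a haystack with $m=\lfloor n/k\rfloor$. Its set $\mathbf W$ is a blanket with at most $n$ members. So every labeling of the marginal on $(T,\mathbf W)$ belongs to $\mathcal P$, and its boundaries lie in $\mathcal R_0$. Theorem 2(a) gives (B). ∎

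**Proof of Theorem 4.** Clearly (iii) implies (ii). A test can be simulated by querying each of its at most $q^{\ell+1}$ entries with tolerance $\tau/q^{\ell+1}$ and choosing a probability table consistent with the answers. So (ii) implies (i).

Assume (i). If $\mathcal P$ contained level-$0$ haystacks for all parameters, then Theorem 2(b) and heredity would force $\Omega(n^2)$ queries. So haystacks are absent for some $(m,\ell,\tau)$. They remain absent when $\ell$ is increased and $\tau$ decreased. Theorem 1(b) now gives (iii) and bounded width.

Finally, apply Hoeffding's inequality to every event in each of the at most $(n+1)^\ell$ tables. With $O((q^{\ell+1}+\ell\log n)/\tau^2)$ observations, all empirical tables are $\tau/4$-close to the true ones with probability at least $1-1/n$. Each of the $O(n)$ tests then takes time $O(\log n)$. ∎

**Lemma 2.** *Let $A_1,\dots,A_s$ be symmetric operators of norm at most one and rank at most $D$ on a real Hilbert space. Call $(\langle x,A_ix\rangle)_{i\le s}$ the profile of $x$. A family of unit vectors whose profiles are pairwise more than $\lambda$ apart in the maximum norm has at most $(2s+1)^{8\ln(sD+1)/\lambda^2}$ members.*

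**Proof.** Project each vector onto the span of the ranges, and restore its norm with one extra coordinate. Profiles are unchanged, and the dimension is at most $sD+1$.

Consider density matrices, that is, positive semidefinite matrices of trace one. Their von Neumann entropy $H$ lies in $[0,\ln(sD+1)]$. By the quantum Pinsker inequality, $H$ is 1-strongly concave in the trace norm. Thus, if $\omega$ maximizes $H$ on a closed convex set containing $\rho$, then
$$H(\omega)-H(\rho)\ge\tfrac12\|\rho-\omega\|_1^2.$$

Encode $x$ as follows. Start with the set of all density matrices, and let $\omega$ be the entropy maximizer of the current set. If $|\operatorname{tr}A_i(xx^\top-\omega)|>\lambda/2$ for some $i$, record the first such $i$ and the sign. Intersect the current set with the halfspace $\pm\operatorname{tr}A_i(\rho-\omega)\ge\lambda/2$ that contains $xx^\top$, and repeat.

Each step lowers the maximum entropy by at least $\lambda^2/8$. So there are at most $8\ln(sD+1)/\lambda^2$ steps. The record determines the final $\omega$, and hence the profile of $x$ to within $\lambda/2$. Distinct members of the family therefore have distinct records, and counting records gives the bound. ∎

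**Proof of Theorem 5.** Every non-blanket has excess risk at least $\eta$. The members of a boundary can be added one at a time, each lowering $B$ by at least $\eta$. So the distribution is $(q,k,\eta)$-regular with $k=\lfloor1/(2\eta)\rfloor$.

*Step 1: a quadratic measure of association.* Define
$$h(X\mid\mathbf S)=E\big\|E[e_X(e_T-\pi_{\mathbf S})^\top\mid\mathbf S]\big\|_F^2.$$
Regard $e_X$ as a unit vector in $L^2(\mathbb P;\mathbb R^q)$. The linear map $x\mapsto E[x(e_T-\pi_{\mathbf S})^\top\mid\mathbf S]$ has rank at most $q^{|\mathbf S|+2}$, and it has norm at most one by Cauchy–Schwarz. Hence $h(X\mid\mathbf S)=\langle e_X,A_{\mathbf S}e_X\rangle$ for a symmetric operator $A_{\mathbf S}$ with the same bounds.

Put $w_a=\mathbb P(X=a\mid\mathbf S)$ and $v_a=E[e_T\mid\mathbf S,X=a]-\pi_{\mathbf S}$, and let $g=B(\mathbf S)-B(\mathbf S\cup\{X\})$. Then
$$h=E\sum_aw_a^2\|v_a\|^2,\qquad2g=E\sum_aw_a\|v_a\|^2.$$
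Since $\|v_a\|\le\sqrt2$, Cauchy–Schwarz gives $2g\le\sqrt{2qh}$. Therefore
$$2g^2/q\le h\le2g. \tag{3}$$

Set $\lambda=\eta^2/(2q)$. Suppose that estimates $\hat h$, accurate to $\lambda/8$, are available for all $X$ and all $|\mathbf S|\le2/\lambda$.

*Step 2: random conditioning sets.* Draw two independent observations, and let $\mathbf A$ be the set of predictors on which they agree. Starting from $\mathbf S=\varnothing$, add members of $\mathbf A$ with $\hat h(\cdot\mid\mathbf S)>\lambda$ until none remains. By (3), each addition lowers $B$ by at least $7\lambda/16$, so $|\mathbf S|\le2/\lambda$. At the end, every member of $\mathbf A$ has $h(\cdot\mid\mathbf S)\le9\lambda/8$.

Let $X,X'$ be non-interchangeable. After possibly swapping them, there is a set $\mathbf F$ such that $\mathbf F\cup\{X'\}$ is a blanket and $\mathbf N=\mathbf F\cup\{X\}$ is not. Shrinking $\mathbf F$, assume that $\mathbf F\cup\{X'\}$ is a boundary. Then $|\mathbf N|\le k$.

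For a value $z$ of $\mathbf N$, let $p_z$ be its probability and let $u_z=E[\|\pi-\pi_{\mathbf N}\|^2\mid\mathbf N=z]\le1$. The probability that the two observations agree on $\mathbf N$ and have different values of $\pi$ is at least
$$\sum_zp_z^2u_z\ge\frac{(\sum_zp_zu_z)^2}{\sum_zu_z}\ge\delta,\qquad\text{where }\delta=\eta^2q^{-k}.$$

On this event $\mathbf A$ is not a blanket, so neither is $\mathbf S$. By $\eta$-composition and (3), some member of $\mathbf F\cup\{X'\}$ has $h(\cdot\mid\mathbf S)\ge4\lambda$. It must be $X'$, because $\mathbf F\subseteq\mathbf A$. Since $X\in\mathbf A$, we obtain
$$\hat h(X'\mid\mathbf S)-\hat h(X\mid\mathbf S)>2\lambda.$$

*Step 3: counting classes.* Fix any $u\ge3$ predictors. Repeat Step 2 independently $s=\lceil3\ln u/\delta\rceil$ times, obtaining $\mathbf S_1,\dots,\mathbf S_s$. With probability at least $1-1/u$, every non-interchangeable pair among the $u$ predictors has estimated profiles $(\hat h(\cdot\mid\mathbf S_i))_i$ more than $2\lambda$ apart.

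Scan these predictors. Assign each to an existing center whose estimated profile is within $2\lambda$ of its own, or make it a new center if there is none. On the event above, each predictor is interchangeable with its center. The true profiles of centers are pairwise more than $\lambda$ apart. By Lemma 2, the number of centers is at most
$$\exp\big(c(1+\ln\ln u)^2\big),\qquad c=(q/\eta)^{O(1)}. \tag{4}$$

If the width is at least three, apply this with exact values of $h$ to one predictor from each class. With positive probability all of them are centers. So the width $u$ satisfies $\ln u\le c(1+\ln\ln u)^2$, which gives $\ln u=O(c^2)$.

*Step 4: the algorithm.* Apply Step 3 to all $n$ predictors, and run steps 4 and 5 of REP\* on the resulting cells. The statistic $h$ is an average of a bounded Lipschitz function of conditional tables, so it is $O(1)$-Lipschitz in the table of $(T,\mathbf S,X)$. As in the proof of Theorem 4, $\exp((q/\eta)^{O(1)})\log n$ observations make all required estimates accurate with probability at least $1-1/n$. By (4), the number of sets of picks tested is at most
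$$\exp\big(O(kc)(1+\ln\ln n)^2\big)\le\exp\big(O(kc)^2\big)\,n^{o(1)}.$$
The remaining work is within the stated time bound.

*Step 5: the lower bound.* Let $T$ be a fair bit, and let $\omega$ be independent of $T$ and uniform on $\{1,\dots,a\}$. For each $I\subseteq\{1,\dots,a\}$, take the predictor $X_I=T\cdot\mathbf 1[\omega\in I]$.

If the index sets in $\mathbf S$ leave a fraction $\nu$ of the points uncovered, then $B(\mathbf S)=\nu/(2(1+\nu))$. The blankets are therefore the covers. Given a non-blanket, every boundary contains a predictor that covers a new point, and adding it lowers $B$ by at least $1/(8a)$.

If $i\in I\setminus I'$, then the complement of $\{i\}$ forms a cover with $I$ but not with $I'$. So no two of the $2^a$ predictors are interchangeable. ∎
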